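# How Much Slack Does Maximally Random Sortition Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-entropy sortition selects a citizens' assembly as randomly as its quotas and prescribed selection probabilities allow. The existing algorithm can take time exponential in the number $m$ of quotas. We determine how loose the quotas must be to avoid this. Call the distance between a quota and its group's expected number of seats the quota's *margin*.

Suppose the pool has $n$ members, the target probabilities are inverse-polynomially bounded away from 0 and 1, and all margins are at least $Cm\log^3(n+m)/\varepsilon$ for some $\varepsilon\le1$. We give a polynomial-time lottery that never violates a quota, meets the targets to any inverse-polynomial accuracy, and has entropy within an additive $\varepsilon$ of the maximum. Already for margins $Cm\log(n+m)$, the exact maximum-entropy lottery satisfies a Chernoff bound for every group, including groups without quotas.

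The linear dependence on $m$ is essentially optimal: approximate sampling is NP-hard for margins $m^{1-\alpha}$, for any fixed $\alpha>0$. With only three features, it remains NP-hard for margins $2^{c\sqrt{\log n}}$.

## 1 Introduction

The members of a citizens' assembly are drawn by lot from a pool of volunteers, subject to quotas on features such as age and region. Fair selection algorithms fix how likely each volunteer is to be chosen [2], but many lotteries share these probabilities. De Azevedo and Gölz [1] propose to use the one of *maximum entropy*, and they compute it for many real assemblies.

Their work leaves two gaps. First, their dynamic program scales exponentially in the number of quotas. Second, their evidence that the lottery represents groups *not* protected by quotas is conceptual and empirical, and comes with no guarantee.

Some assumption is needed to close the first gap, since finding even one valid panel is NP-hard [2]. But that hardness relies on rigid quotas, and it disappears once organizers allow some slack [3]. This suggests the question: *How much slack makes the maximum-entropy lottery tractable and representative, whatever the pool looks like?*

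We show that the answer depends on a single number. The *margin* $\Delta_j$ of the $j$th quota is its distance from the number of seats that its group receives in expectation. The *tightness* of an instance is
$$\tau=\sum_{j=1}^m\frac1{\Delta_j}.$$
It can be read off from the quotas and the target probabilities.

### 1.1 Our Techniques and Results

Write $L=\log(n+m)$. The letters $c$ and $C$ denote absolute positive constants.

- **Every group is represented.** If $\tau\le c/L$, the maximum-entropy lottery satisfies a Chernoff bound for every subset of the pool (Theorem 4.3). This bound can fail once $\tau$ exceeds a large constant (Proposition 6.2).
- **The lottery can be approximated in polynomial time.** If $\tau\le c/L^3$, our algorithm BarrierMaxEntropy satisfies all quotas, meets the targets up to any chosen error $\zeta$, and loses at most $O(\tau L^3)$ entropy. It is within total variation distance $O(\sqrt{\tau L^3})$ of the maximum-entropy lottery. Its running time is polynomial in $n$, $m$, $1/\zeta$, and the inverse distance of the targets from 0 and 1 (Theorem 5.5).
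- **Much less slack is not enough.** Approximate sampling is NP-hard when all margins are at least $m^{1-\alpha}$ (Theorem 6.1). With three features, it is NP-hard when all margins are at least $2^{c\sqrt{\log n}}$, which exceeds every power of $\log n$ (Theorem 6.3).

Up to lower-order factors, the critical margin is thus $m$. For comparison, standard rounding finds *some* panel at margin $O(\sqrt{m\log m})$, and at constant margin when there are three features [3]. Our margins grow only polylogarithmically with the panel size $k$. They can therefore be far below the $\sqrt k$ fluctuations of an unconstrained sample, in a range where plain rejection sampling can need exponentially many trials.

The positive results hold for any linear inequalities with coefficients in $[-1,1]$. They rest on a Prékopa–Leindler inequality for the 0/1 points of a polytope (Theorem 3.2).

To prove it, we recombine two panels by redistributing the members on which they differ. Noisy measurements of the quotas steer the result toward the midpoint of the two panels. We cannot afford to measure all quotas precisely, so we measure adaptively and refine only those that are nearly violated. It suffices that *one* of the two panels nearly violates few quotas. This asymmetry lets us control rare, heavily constrained panels as well.

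### 1.2 Related Work

The closest work is [1], whose dynamic program is exact, needs no slack, and takes time $n\,k^{O(m)}$. As in that paper, we fit selection probabilities through the dual convex program [4]. Flanigan et al. [3] use quota slack and Beck–Fiala rounding [5] to realize selection probabilities, without an entropy guarantee.

Polynomial-time samplers for 0/1 knapsack solutions allow a constant number of constraints [6, 7]. Kannan and Vempala [8] sample lattice points from polytopes that contain a ball of radius about $n\sqrt{\log m}$, which no subset of the unit cube does. The Fourier estimates of Barvinok and Hartigan [9] require a nondegenerate constraint matrix. We make no such assumption.

Another line of work replaces constraints by penalties. Barvinok [10] approximates Gaussian-penalized counts in quasi-polynomial time under sparsity conditions, and Mikulincer and Sohn [11] prove fast mixing under a rank-one quadratic penalty. The Gram–Schmidt walk [12] and the Ising model of Guo, Spielman, and Zhang [13] sample well-balanced signings, but they do not target the maximum-entropy distribution under hard constraints. Akbas and Sra [14] bound the number of balanced signings from below.

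Several of our ingredients are borrowed. Recombining two points of the cube underlies [6] and the discrete Brunn–Minkowski inequality of Ollivier and Villani [15]; see [16] for another discrete Prékopa–Leindler inequality. Passing to the sum and difference of two copies goes back to Ginibre [17]. Lemma 3.1 is a Boolean analogue of the fact that a lattice has at least as much Gaussian mass as its translates [18], and its proof uses the relaxation method [19]. Section 4 adapts arguments of Borell [20] and Maurey [21]. The step from covariance bounds to mixing follows [22, 23].

## 2 Preliminaries

**Sortition.** We identify sets of $k$ pool members with vectors in $\Omega=\{x\in\{0,1\}^n:\sum_ix_i=k\}$. Each lower or upper quota is an inequality $s_j(x)\ge0$, $j\in[m]$, whose *slack* is
$$s_j(x)=s_j(0)+\langle A_j,x\rangle,\qquad A_j\in[-1,1]^n,\quad |s_j(0)|\le k.$$
A *feature* is a partition of the pool into groups, each with a lower and an upper quota. The set of *panels* $\mathcal P\subseteq\Omega$ consists of the vectors that satisfy all quotas.

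The *targets* are a vector $p\in(0,1)^n$ with $\sum_ip_i=k$. Put $p(S)=\sum_{i\in S}p_i$ and $p_{\min}=\min_i\min\{p_i,1-p_i\}$. The margins are $\Delta_j=s_j(p)$. We assume that they are positive, so $\tau\ge1/(2k)$.

Let $\lambda^*$ be the distribution on $\mathcal P$ with mean $p$ whose entropy $H$ is largest. This is the distribution that FairMaxEntropy [1] approaches. If $p$ is the mean of the uniform distribution on $\mathcal P$, then $\lambda^*$ is uniform, as in MaxEntropy [1].

**Convex analysis.** Let $\lambda_h(x)\propto e^{\langle h,x\rangle}$ on $\mathcal P$. Suppose that $\operatorname{conv}\mathcal P$ has nonempty interior within the hyperplane $\sum_ix_i=k$. Then the mean of $\lambda_h$ defines a homeomorphism from $\{h:\sum_ih_i=0\}$ onto this interior, and each $\lambda_h$ maximizes entropy given its mean [24].

The *Prékopa–Leindler inequality* (PL) [25] concerns nonnegative integrable functions on $\mathbb R^d$. If $f(u)g(u')\le\bar f(\frac{u+u'}2)^2$ for all $u,u'$, then $\int f\int g\le(\int\bar f)^2$. It implies that convolutions of log-concave functions are log-concave.

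**Parameters.** We write $\gamma_\omega$ for the centered normal density with standard deviation $\omega$. Set
$$\kappa=C_0L,\qquad R=\sqrt\kappa,\qquad\delta=(n+m)^{-20}.$$
A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $(n+m)^{O(1)}e^{-\Omega(\kappa)}$ with implied constants independent of $C_0$. We fix $C_0$ so large that the negligible terms below are at most $\delta$.

## 3 A Midpoint Inequality for Panels

**Signed sums.** A sum of short vectors with random signs, blurred by Gaussian noise, has essentially its highest density at the origin. We prove the following form of this fact in Appendix A.

**Lemma 3.1.** *Let $r\le n$, and let $b_1,\dots,b_r\in\mathbb R^d$ satisfy $\|b_l\|^2\le700/\kappa$. For $y\in\mathbb R^d$ and $a\in\mathbb R^r$, define*
$$\Theta(y,a)=\mathbb E_{\sigma\in\{\pm1\}^r}\exp\Big(\langle a,\sigma\rangle-\tfrac12\Big\|y-\sum_l\sigma_lb_l\Big\|^2\Big).$$
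*Then $\Theta(y,a)\le(1+\mathrm{negl})\,e^{\|a\|^2}\,\Theta(0,0)$.*

**Two families of weights.** Define the *levels* $Q=\{2^i\kappa:i\ge0,\ 2^i\le8\sqrt m\}$. The largest level satisfies $q_{\max}\ge4\kappa\sqrt m$. For $q\in Q$, let
$$\psi_q(z)=\exp\Big(-\frac{\kappa^2}{q^2}(2q-z)_+\Big),\qquad\varphi_q=\psi_q*\gamma_{q/R}.$$
Both functions are log-concave, nondecreasing, and at most 1. For a real number $t$, by which we relax all quotas, the *barrier weight* of $x\in\Omega$ is
$$w_t(x)=\prod_{j=1}^m\Big(\mathbf 1[s_j(x)+t\ge0]\prod_{q\in Q}\varphi_q(s_j(x)+t)\Big).$$
The *plain weight* is defined in the same way with $\psi_q\equiv1$. For plain weights, $w_0$ is the indicator of $\mathcal P$.

Let $z$ have density $\psi_q(z)\gamma_{q/R}(z-s)/\varphi_q(s)$. The slope of $\log\psi_q$ lies in $[0,\kappa^2/q^2]$. By comparing likelihood ratios, $z$ is stochastically between $N(s,q^2/\kappa)$ and $N(s+\kappa,q^2/\kappa)$. Since $\kappa\le q$, both families satisfy
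$$\mathbb P[|z-s|>2q]\le2e^{-\kappa/2},\qquad \varphi_q(s)\ge1-e^{-\kappa/2}\ \text{ for }s\ge3q.\tag{1}$$
Barrier weights also satisfy
$$(\log\varphi_q)'(s)=\frac{\kappa^2}{q^2}\,\mathbb P[z<2q]\ge\frac{\kappa^2}{2q^2}\quad\text{for }s\le q.\tag{2}$$

**The inequality.** The vectors that nearly violate only few quotas form the set
$$G_t=\Big\{x\in\Omega:\ s_j(x)+t>0\text{ for all }j,\ \ \sum_j(s_j(x)+t)^{-2}\le\kappa^{-2}\Big\}.$$
Fix $v\in\mathbb R^n$ with $\|v\|_\infty\le1/R$, and let
$$Z_t(h)=\sum_{x\in\Omega}e^{\langle h,x\rangle}w_t(x),\qquad Z_t(h;u)=\sum_{x\in\Omega}e^{\langle h,x\rangle}w_t(x)\,\gamma_1(u-\langle v,x\rangle).$$
A superscript $G$ restricts the sum to $G_t$. A bar denotes a midpoint, as in $\bar t=(t+t')/2$, and $a^2$ is the entrywise square of $a$.

**Theorem 3.2.** *For either family of weights, all $h,a\in\mathbb R^n$, and all $t,t',u,u'\in\mathbb R$,*
$$Z_t(h+a-2a^2;u)\;Z^G_{t'}(h-a-2a^2;u')\le(1+\delta)\,Z_{\bar t}(h;\bar u)^2.\tag{3}$$
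*Taking $v=0$ and $u=u'$ gives the same inequality without the second arguments.*

*Proof.* **Step 1: Adaptive measurements.** List the *steps* $e=(j,q)\in[m]\times Q$ so that the levels of each quota decrease. Consider two vectors of *readings* $z,z'$, each with one real entry per step. Call $(j,q)$ *active* unless some active step $(j,q')$ with $q'>q$ has $z'_{j,q'}>6q'$. Whether a step is active depends only on earlier entries of $z'$. Define
$$K_e(s,\xi)=\begin{cases}\psi_q(\xi)\,\gamma_{q/R}(\xi-s)&\text{if }e\text{ is active},\\ \varphi_q(s)\,\gamma_1(\xi)&\text{otherwise.}\end{cases}$$
In both cases, $\int K_e(s,\xi)\,d\xi=\varphi_q(s)$.

Take the three sums in (3), from left to right. Replace each factor $\varphi_q(\cdot)$ by $K_e(\cdot,z_e)$, $K_e(\cdot,z'_e)$, and $K_e(\cdot,\bar z_e)$, respectively, and call the results $f$, $g$, and $\bar f$. Activity is determined by $z'$ in all three. In $g$, keep only those $x'$ for which the readings are *accurate*, meaning that $|z'_e-s_j(x')-t'|\le2q$ at every active step. We claim that, for all $z,z'$,
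$$fg\le(1+\mathrm{negl})\,\bar f^{\,2}.\tag{4}$$

Expand both sides of (4) as sums over pairs $(x,x')$, and group the pairs into *classes* by the value of $x+x'$. It suffices to compare the two sides on each class. We may assume that the class contains a pair $(x^\circ,x^\bullet)$ that contributes positively to $fg$. Put $s'_j=s_j(x^\bullet)+t'$.

**Step 2: The measurements have low total precision.** Let $q_j$ be the lowest active level of quota $j$. Accuracy and $x^\bullet\in G_{t'}$ give
$$s'_j\le16q_j\ \text{ if }q_j<q_{\max},\qquad s'_j\ge4q_j\ \text{ if }q_j>\kappa,\qquad s'_j\ge q_j\ \text{ always}.\tag{5}$$
Let $V$ be the matrix with one row $RA_j/q$ for each active step $(j,q)$, and one further row $v$. Each column of $V$ has squared norm at most
$$\frac1\kappa+\frac{4\kappa}3\sum_jq_j^{-2}\le\frac1\kappa+\frac{4\kappa}3\sum_j\Big(\frac{256}{s_j'^2}+\frac1{q_{\max}^2}\Big)\le\frac{350}\kappa.$$

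**Step 3: Recombination.** The factors $\psi_q(\xi)$ and $\gamma_1(\xi)$ in the kernels do not depend on the pair. By log-concavity, their product on the left of (4) is at most their product on the right, so we discard them. On the left, we also bound all indicators and all remaining factors $\varphi_q$ by 1.

Up to a common constant, the remaining Gaussian factors on the left equal $\exp(-\frac12\|y-Vx\|^2-\frac12\|y'-Vx'\|^2)$ for certain vectors $y,y'$. On the right, both $y$ and $y'$ are replaced by $\bar y$. We have
$$\|y-Vx\|^2+\|y'-Vx'\|^2=\tfrac12\|2\bar y-V(x+x')\|^2+\tfrac12\|y-y'-V(x-x')\|^2.$$
The first term is constant on the class and is the same on both sides. So is $\langle h,x+x'\rangle$. We cancel these factors.

Let $S$ be the set of coordinates where $x+x'$ equals 1, and let $|S|=2r$. Through $x-x'$, the pairs in the class correspond to the sign vectors on $S$ with sum zero. For each such vector, exactly $r!$ perfect matchings of $S$ join only opposite signs. It therefore suffices to fix a matching $\{i_l,i'_l\}_{l\le r}$ and compare the sums over
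$$x-x'=\sum_l\sigma_l(\mathbf e_{i_l}-\mathbf e_{i'_l}),\qquad\sigma\in\{\pm1\}^r.$$

Set $b_l=V(\mathbf e_{i_l}-\mathbf e_{i'_l})/\sqrt2$ and $\hat a_l=a_{i_l}-a_{i'_l}$. Then $\|b_l\|^2\le700/\kappa$ by Step 2, and $\|\hat a\|^2\le2\langle a^2,x+x'\rangle$. By Lemma 3.1, the left side, averaged over $\sigma$, is at most
$$e^{-2\langle a^2,x+x'\rangle}\,\Theta\big((y-y')/\sqrt2,\hat a\big)\le(1+\mathrm{negl})\,\Theta(0,0).$$

**Step 4: The recombined vectors respect the quotas.** Let $W=\sum_l\sigma_lb_l$, and draw $\sigma$ with probability proportional to $e^{-\|W\|^2/2}$. The right side is $\Theta(0,0)$ times the expected product of its indicators and its remaining factors $\varphi_q$.

Lemma 3.1 with $a=0$ gives $\mathbb Ee^{\langle\theta,W\rangle}\le2e^{\|\theta\|^2/2}$ for all $\theta$. Hence each coordinate of $W$ exceeds $R/\sqrt2$ in absolute value with probability at most $4e^{-\kappa/4}$. Outside an event of negligible probability, we thus have $|\langle A_j,x-x'\rangle|\le q_j$ for all $j$. Since $s_j(x^\circ)+t\ge0$, this implies
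$$s_j(x)+\bar t=\tfrac12\big(s_j(x^\circ)+t+s'_j+\langle A_j,x-x'\rangle\big)\ge\tfrac12(s'_j-q_j),$$
and likewise for $x'$. By (5), this bound is nonnegative, and it is at least $3q$ for each inactive level $q\le q_j/2$. So all indicators equal 1, and by (1) the factors $\varphi_q$ have product $1-\mathrm{negl}$. This proves (4).

**Step 5: Integration.** Integrate out the readings one step at a time, starting from the last. When we reach step $e$, its activity is fixed by the earlier readings. The later steps have turned back into factors $\varphi_q$ in $f$ and $\bar f$, whether or not they were active. Thus the three functions depend on step $e$ only through $z_e$, $z'_e$, and $\bar z_e$, respectively, and PL on $\mathbb R$ preserves (4).

At the end, $f$ and $\bar f$ have become the corresponding sums in (3). For fixed $x'$, the normalized kernels make each step inaccurate with conditional probability at most $2e^{-\kappa/2}$, by (1). So the integral of $g$ is at least $1-\mathrm{negl}$ times the middle sum. ∎

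## 4 Representation of Unprotected Groups

This section uses plain weights. Theorem 3.2 is useful only if $G_0$ carries much of the probability, so we first show that this property reinforces itself.

**Lemma 4.1.** *Let $f$ be a bounded continuous probability density on $\mathbb R$ with mean $\mu$. Let $0\le g\le f$ satisfy $\int g\ge0.9$ and $f(u)g(u')\le1.01f(\bar u)^2$ for all $u,u'$. Then $f(u)\le C/|u-\mu|$.*

*Proof.* Let $M=\sup f$. Taking square roots and integrating over an interval $I$ gives
$$\sqrt{f(u)}\int_I\sqrt g\le3\int_{(u+I)/2}f.\tag{6}$$
In particular, $\int\sqrt g\le3/\sqrt M$. Hence $g$ has mass at most $0.1$ outside $E=\{g\ge M/900\}$.

The property $f\ge M/909$ holds on $E$ and is preserved by taking midpoints with points of $E$. For $e_1,e_2\in E$, it therefore holds on a dense subset of $[e_1,e_2]$, and so on the whole interval. It follows that $E\subseteq I=[z-d,z+d]$ for some $z$, where $d=909/M$.

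Let $T(r)=\int_{|u-z|>r}f$, so that $T(d)\le0.2$. PL gives $0.8\,T(2r+d)\le1.01\,T(r)^2$. By iteration, $T(r)\le Ce^{-cr/d}$, and hence $|\mu-z|\le Cd$. Since $\int_I\sqrt g\ge0.8/\sqrt M$, inequality (6) now yields $f(u)\le CMe^{-c|u-\mu|/d}$. This implies the claim. ∎

**Lemma 4.2.** *Suppose that $\lambda_h(G_0)\ge0.9$. Let $\Delta'_j$ and $\tau'$ be the margins and the tightness of the mean of $\lambda_h$. Then, for all $u\ge0$,*
$$\lambda_h[s_j\le u]\le\frac{C(u+R)}{\Delta'_j},\qquad\text{and}\qquad\lambda_h(G_{-\kappa})\ge1-C\kappa\tau'.\tag{7}$$

*Proof.* Let $X\sim\lambda_h$, and let $\xi$ be an independent standard normal variable. Let $f$ be the density of $s_j(X)/R+\xi$, and let $g$ be the part of it that comes from $X\in G_0$. Theorem 3.2 with $v=A_j/R$, $a=0$, and $t=t'=0$ shows that Lemma 4.1 applies.

We may assume that $u+R\le\Delta'_j/2$. Then $f\le CR/\Delta'_j$ on $[0,u/R+1]$. This interval has mass at least $\mathbb P[s_j(X)\le u]\cdot\mathbb P[0\le\xi\le1]$, which proves the first bound.

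Integrating that bound gives $\mathbb E\min\{1,(2\kappa/s_j(X))^2\}\le C\kappa/\Delta'_j$. If these minima sum to less than 1, then $X\in G_{-\kappa}$. Markov's inequality gives the second bound. ∎

**Theorem 4.3.** *If $\tau\le c/L$, then $\lambda^*$ exists, equals $\lambda_{h^*}$ for some $h^*$, and satisfies (7) with the margins and tightness of $p$. For $X\sim\lambda^*$, every group $S\subseteq[n]$, and every $u>0$,*
$$\mathbb P\Big[\big||X\cap S|-p(S)\big|\ge u\Big]\le8\exp\Big(-\frac{u^2}{144\,p(S)+16u}\Big).$$

*Proof.* **Existence.** We round $p$ in the manner of Beck and Fiala [5]. The number $r$ of fractional coordinates is never 1, since the coordinates sum to $k$. While $r\ge2$, call quota $j$ *heavy* if $r>2\tau\Delta_j$. Fewer than $r/2$ quotas are heavy, so some nonzero direction on the fractional coordinates preserves their sum and all heavy slacks. Move along it, forward or backward with mean zero, until another coordinate becomes integral.

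Once a quota is not heavy, its slack changes by at most $2\tau\Delta_j\le\Delta_j/2$ in total. So $p$ is a convex combination of panels with $s_j\ge\Delta_j/2$ for all $j$. Fix one such panel $x^0$. It lies in $G_0$ because $2\tau\le1/\kappa$. The rounding also applies to all targets near $p$. Hence $p$ is interior to $\operatorname{conv}\mathcal P$, and $\lambda^*=\lambda_{h^*}$.

**Most panels lie in $G_0$.** For $\theta\in(0,1]$, the point $(1-\theta)x^0+\theta p$ is interior and has tightness at most $2\tau$. Consider the probability of $G_0$ under its maximum-entropy distribution. This probability is continuous in $\theta$, and it tends to 1 as $\theta\to0$. By Lemma 4.2 and $G_{-\kappa}\subseteq G_0$, it never lies in $[0.9,0.95)$. Therefore $\lambda^*(G_0)\ge0.95$, and (7) holds.

**Concentration.** Let $N=|X\cap S|$ and $\nu=\mathbb E[N\mid G_0]\le p(S)/0.9$. Apply Theorem 3.2 with $a=\theta\mathbf 1_S$ and $t=t'=0$, and bound the second factor by Jensen's inequality. This gives
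$$\mathbb Ee^{(\theta-2\theta^2)N}\cdot0.9\,e^{-(\theta+2\theta^2)\nu}\le1+\delta.$$
Every $\beta\in[-\frac18,\frac18]$ equals $\theta-2\theta^2$ for some $|\theta|\le2|\beta|$. Hence $\mathbb Ee^{\beta(N-\nu)}\le2e^{18\beta^2p(S)}$.

Applying this to $-\beta$ and using Jensen's inequality gives $e^{\beta(\nu-p(S))}\le2e^{18\beta^2p(S)}$. Together, these bounds give $\mathbb Ee^{\beta(N-p(S))}\le4e^{36\beta^2p(S)}$. Markov's inequality with $\beta=\pm u/(72p(S)+8u)$ completes the proof. ∎

## 5 BarrierMaxEntropy: Sampling in Polynomial Time

We now use barrier weights. A random walk on $\mathcal P$ might get stuck, so we walk on $\Omega$ and charge a price for relaxing the quotas. With $\eta=1/128$, define
$$\Phi(x)=\int_0^\infty\eta e^{-\eta t}w_t(x)\,dt,\qquad\tilde Z(h)=\sum_{x\in\Omega}e^{\langle h,x\rangle}\Phi(x).$$
The walk samples from $\tilde\lambda_h(x)\propto e^{\langle h,x\rangle}\Phi(x)$. Since $w_0\le\Phi$, we can accept a sample with probability $w_0(x)/\Phi(x)$. Accepted samples follow $\hat\lambda_h(x)\propto e^{\langle h,x\rangle}w_0(x)$, whose support is $\mathcal P$.

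We record two properties of $\Phi$. First, $w_t\ge1/2$ for $t\ge2k+3q_{\max}$, so $\log(1/\Phi)$ is polynomially bounded. Second, if $y$ arises from $x$ by exchanging one member, then $w_{t+2}(y)\ge w_t(x)$, so $\Phi(y)\ge e^{-2\eta}\Phi(x)$.

### 5.1 Sampling for Arbitrary Weights

This subsection makes no assumption on the margins.

**Lemma 5.1.** *For all $h,a\in\mathbb R^n$, we have $\tilde Z(h+a-2a^2)\,\tilde Z(h-a-2a^2)\le(1+3\delta)\,\tilde Z(h)^2$.*

*Proof.* Fix $x$. The set $\{t:x\in G_t\}$ is a half-line $[t^*,\infty)$, where $\sum_j(s_j(x)+t^*)^{-2}=\kappa^{-2}$. For $t\in[t^*,t^*+\kappa]$, this sum is at least $\kappa^{-2}/4$.

Terms with $s_j(x)+t>q_{\max}$ contribute at most $\kappa^{-2}/16$. For every other term, there is a level between $s_j(x)+t$ and twice this value. So (2) gives
$$\frac d{dt}\log w_t(x)\ge\frac18\Big(\frac14-\frac1{16}\Big)=\eta+\frac1{64}.$$
By log-concavity, this bound also holds for smaller $t$ in the support. Thus the integrand of $\Phi(x)$ grows by a factor of at least $e^{\kappa/64}$ from any $t\le t^*$ to $t+\kappa$. The values of $t$ with $x\notin G_t$ therefore contribute a negligible fraction of $\Phi(x)$.

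Now multiply (3) by $\eta e^{-\eta t}\cdot\eta e^{-\eta t'}=(\eta e^{-\eta\bar t})^2$, and apply PL over $t,t'\ge0$. ∎

**Lemma 5.2.** *There is a constant $C_1$ with the following property. For every $h$, if $X\sim\tilde\lambda_h$ has mean $\rho$, then $\operatorname{Var}\langle a,X\rangle\le C_1\sum_i\rho_ia_i^2$ for all $a$.*

*Proof.* It suffices to treat separately the parts of $a$ on $\{i:\rho_i\ge n^{-2}\}$ and on its complement.

For the first part, normalize so that $\sum_i\rho_ia_i^2=1$, which gives $|a_i|\le n$. Apply Lemma 5.1 to $\theta a$ with $\theta=n^{-6}$. The expansion $\log\mathbb Ee^Y=\mathbb EY+\frac12\operatorname{Var}Y+O(\|Y\|_\infty^3)$ yields
$$\theta^2\operatorname{Var}\langle a,X\rangle-4\theta^2\le3\delta+O(\theta^3n^6).$$
So the variance is $O(1)$.

For the second part, take $i\ne j$ with $\rho_i,\rho_j<n^{-2}$. Given $x\ni i,j$ and $x'\not\ni j$, exchange $j$ with the first member of $x'\setminus x$. The resulting pair $(y,y')$ has $i\in y$ and $j\in y'$. It has at least half the probability of $(x,x')$, and it arises from at most $k$ pairs. Hence $\mathbb P[i,j\in X]\le4k\rho_i\rho_j$. By Cauchy–Schwarz,
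$$\mathbb E\langle a,X\rangle^2\le\sum_i\rho_ia_i^2+4k\Big(\sum_i\rho_i|a_i|\Big)^2\le5\sum_i\rho_ia_i^2.\qquad∎$$

**Proposition 5.3.** *One can sample from $\tilde\lambda_h$ within total variation distance $\zeta$ in time $\operatorname{poly}(n,m,\|h\|_\infty,1/\zeta)$.*

*Proof.* Let $\ell=\min\{k,\lceil2C_1\rceil\}$. One step of the walk removes $\ell$ uniformly chosen members and refills their seats according to $\tilde\lambda_h$, conditioned on the members that remain. This takes at most $n^\ell$ evaluations of $\Phi$. Each is a one-dimensional integral, which Riemann sums approximate to any inverse-polynomial relative error.

Let $\chi$ be a function on $\Omega$. Reveal the members of $X\sim\tilde\lambda_h$ in random order. Lemma 5.2 persists under this conditioning, since conditioning on $i\in X$ is the limit $h_i\to\infty$.

Suppose that $r$ members remain hidden, and let $\rho$ be the conditional mean. Revealing one more member decreases the variance of $\chi$ in expectation by
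$$\frac1r\sum_{i\text{ unrevealed}}\frac{\operatorname{Cov}(\chi,X_i)^2}{\rho_i}\le\frac{C_1}r\operatorname{Var}\chi.$$
The inequality follows from Cauchy–Schwarz and Lemma 5.2 with $a_i=\operatorname{Cov}(\chi,X_i)/\rho_i$.

The expected variance with $\ell$ members hidden is thus at least $\prod_{r=\ell+1}^k(1-C_1/r)\ge k^{-2C_1}$ times the original variance. This expected variance is the Dirichlet form of the walk, which is reversible and positive semidefinite. So its spectral gap is at least $k^{-2C_1}$. Finally, $\log(1/\min\tilde\lambda_h)$ is polynomially bounded. ∎

### 5.2 Meeting the Selection Probabilities

Assume that $\tau\le c/L^3$, and put $\varepsilon=C\tau L^3$ for a large constant $C$.

**The barrier costs little.** Let $U(x)=-\sum_{j,q}\log\varphi_q(s_j(x)-\kappa)$. For a standard normal $\xi$, Jensen's inequality gives
$$-\log\varphi_q(s-\kappa)\le\frac{\kappa^2}{q^2}\,\mathbb E(3q+q|\xi|-s)_+.$$
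By (7), $\mathbb E_{\lambda^*}(b-s_j)_+=O(b^2/\Delta_j)$ for $b\ge R$. Therefore $\mathbb E_{\lambda^*}U=O(\kappa^2|Q|\tau)=O(\tau L^3)$. Together with the second part of (7), this gives
$$\mathbb E_{\lambda^*}[-\log w_0]\le\varepsilon,\qquad\mathbb E_{\lambda^*}[\mathbf 1_{G_{-\kappa}}w_{-\kappa}]\ge1-\varepsilon.\tag{8}$$

**Two convex objectives.** Define
$$F(h)=\mathrm{KL}(\lambda^*\,\|\,\hat\lambda_h)=\log Z_0(h)-\langle h,p\rangle-H(\lambda^*)-\mathbb E_{\lambda^*}\log w_0,$$
$$\tilde F(h)=F(h)+\log\big(\tilde Z(h)/Z_0(h)\big).$$
Both functions are convex and $k$-smooth, and $\tilde F\ge F\ge0$. Their gradients are the means of $\hat\lambda_h$ and $\tilde\lambda_h$, respectively, minus $p$. Since $w_0\le\mathbf 1_{\mathcal P}$, inequality (8) gives $F(h^*)\le\varepsilon$.

The next lemma shows that few samples are rejected whenever $F$ is small.

**Lemma 5.4.** *If $\beta=\varepsilon+\sqrt{F(h)}$ is below a small constant, then $\tilde Z(h)\le(1+O(\beta))\,Z_0(h)$.*

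*Proof.* By (8), Pinsker's inequality, and $w_0\le1$, we have $Z^G_0(h)\ge Z^G_{-\kappa}(h)\ge(1-\beta)Z_0(h)$.

Let $Y(t)=Z_t(h)/Z_0(h)$ and $B=(1+\delta)/(1-\beta)$. Theorem 3.2 with $t'=-\kappa$ gives $Y(\kappa)\le B$. With $t'=0$, it gives $Y(2t)\le BY(t)^2$. Since $Y$ is nondecreasing, $Y(t)\le B^{1+4t/\kappa}$ for all $t\ge0$. Integrate this bound against $\eta e^{-\eta t}$. ∎

By the lemma, there is a constant $c_1>0$ such that, once $c$ is small enough,
$$F(h)\le c_1\ \Longrightarrow\ \tilde Z(h)\le2Z_0(h),\qquad\text{and}\qquad\tilde F(h^*)\le c_1/2.\tag{9}$$

**Selection algorithm.** BarrierMaxEntropy has three stages.

1. Starting from $h=0$, run gradient descent on $\tilde F$, estimating gradients from samples of $\tilde\lambda_h$.
2. Continue with gradient descent on $F$, estimating gradients from accepted samples.
3. Output one fresh accepted sample.

If a stage exceeds its time budget, the algorithm returns a panel found by the rounding in Theorem 4.3.

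**Theorem 5.5.** *Suppose that $\tau\le c/L^3$, and let $\zeta\in(0,1)$. BarrierMaxEntropy runs in time $\operatorname{poly}(n,m,1/p_{\min},1/\zeta)$ and always returns a panel. Its output distribution $\lambda$ satisfies*
$$\|\mathbb E_\lambda X-p\|_\infty\le\zeta,\qquad H(\lambda)\ge H(\lambda^*)-O(\tau L^3),\qquad d_{\mathrm{TV}}(\lambda,\lambda^*)=O\big(\sqrt{\tau L^3}\big).$$

*Proof.* We work in the subspace $\sum_ih_i=0$, which contains all gradient estimates. Since $p+p_{\min}(\mathbf e_i-\mathbf e_j)\in\operatorname{conv}\Omega$, some $x\in\Omega$ has $\langle h,x-p\rangle\ge p_{\min}\|h\|_\infty$. Thus
$$\tilde F(h)\ge p_{\min}\|h\|_\infty+\log\min\Phi-n.$$
So the set $\{\tilde F\le n+1\}$ lies in a Euclidean ball about the origin of radius $D=\operatorname{poly}(n,m,1/p_{\min})$. This set contains $0$ and $h^*$.

Let $\zeta'=\min\{\zeta,\varepsilon,c_1\}/(8D)$. In the first two stages, estimate each gradient to Euclidean accuracy $\zeta'/4$, use step size $1/k$, and stop once the estimate has norm at most $\zeta'$. By smoothness, each step decreases the objective by at least $\zeta'^2/(4k)$, so there are polynomially many steps. At termination, the true gradient has norm at most $2\zeta'$. By convexity, a final iterate in the ball has objective at most $4D\zeta'$ above the value at $h^*$.

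Stage 1 stays in the ball and, by (9), ends with $F\le\tilde F\le c_1$. Stage 2 maintains $F\le c_1$. By (9), it also stays in the ball, and it accepts each sample with probability at least $1/2$. Proposition 5.3 and Hoeffding's inequality therefore supply all estimates in polynomial time.

For the final $h$, the mean $\hat p$ of $\hat\lambda_h$ satisfies $\|\hat p-p\|_2\le2\zeta'$. Also $F(h)\le2\varepsilon$, so $d_{\mathrm{TV}}(\hat\lambda_h,\lambda^*)\le\sqrt\varepsilon$. Finally,
$$H(\hat\lambda_h)\ge\log Z_0(h)-\langle h,\hat p\rangle\ge F(h)+H(\lambda^*)+\mathbb E_{\lambda^*}\log w_0-2D\zeta'\ge H(\lambda^*)-2\varepsilon.$$

All three guarantees survive averaging over the random choice of $h$. Sampling errors, failed estimates, and timeouts change the output distribution by an arbitrarily small inverse polynomial $\zeta''$ in total variation. This changes its entropy by $O(n\sqrt{\zeta''})$, which we absorb using $\tau\ge1/(2k)$. ∎

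If the selection probabilities of the *uniform* lottery satisfy the hypothesis, then $h^*=0$. Stage 3 alone, run at $h=0$, then approximates MaxEntropy without knowing $p$.

## 6 Limits of Slack

**Symmetric instances.** Our lower bounds use pools of size $n=2k$. The *imbalance* of a set $S$ is $y(S)=|X\cap S|-|S|/2$. We constrain certain groups by $|y(S)|\le\Delta_S$, where $\Delta_S\ge\Delta$. Disjoint constrained groups may share a feature. The remaining pool members form one more group of that feature, with the vacuous quotas $0$ and $k$.

In such an instance, the complement of a panel is again a panel. So the uniform lottery has $p\equiv1/2$ and equals $\lambda^*$. Our lower bounds therefore apply to both distributions in [1].

**Blocks.** We represent numerical variables by *blocks* of identical pool members. The imbalance of a block is an integer if its size is even, and a half-integer otherwise. One further block belongs to no constrained group and absorbs the total imbalance.

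Our constraints keep all imbalances polynomially bounded. Since $\binom B{B/2+y}=e^{-O(y^2/B)}\binom B{\lfloor B/2\rfloor}$ in this range, blocks of sufficiently large polynomial size make all feasible assignments of imbalances equally likely, up to a factor of 2. They also give the vacuous quotas margin at least $\Delta$.

**Theorem 6.1.** *Fix $\alpha>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm samples within total variation distance $1/2$ of $\lambda^*$ on all symmetric instances whose margins are at least $m^{1-\alpha}$.*

*Proof.* Start with $g$ individual pool members. Let $U,U'$ be sets of them whose sizes have equal parity. Add a fresh block $B$ of the same parity, and impose
$$|y(B\cup U)|\le\Delta,\qquad|y(B\cup U')|\le\Delta,$$
each in its own feature. Given the choice of individuals, $y(B)$ has $(2\Delta+1-|y(U)-y(U')|)_+$ feasible values. With $(2\Delta+1)(g+5)$ copies of this gadget, every choice with $y(U)\ne y(U')$ loses a factor of at least $e^{g+5}$ in weight.

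Now take a satisfiable system of $E$ such equations. A uniform panel violates the system with probability at most $2\cdot2^ge^{-g-5}<0.02$. The instance has $m=O(\Delta gE)$ quotas, so some $\Delta=(gE)^{O(1/\alpha)}$ satisfies $\Delta\ge m^{1-\alpha}$.

With $|U|=4$ and $U'=\emptyset$, the equations express 2-2 Set Splitting, which is NP-hard [26]. The assumed sampler would find a solution with probability at least $0.48$. ∎

The same construction with $U=\{i\}$ and $U'=\{i+1\}$ for $i<g$ has tightness $\tau\le m/\Delta=O(g^2)$. It shows that the hypothesis of Theorem 4.3 is optimal up to the factor $L$.

**Proposition 6.2.** *For all integers $g\ge2$ and $\Delta\ge1$, some symmetric instance has margins at least $\Delta$, tightness $O(g^2)$, and a group of $g$ members that receives either $0$ or $g$ seats with probability at least $0.98$ under $\lambda^*$.*

These instances have many features. One might hope that, as in Beck–Fiala rounding, a bounded number of features requires only a bounded or logarithmic margin. This is false.

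**Theorem 6.3.** *There is a constant $c>0$ for which the conclusion of Theorem 6.1 holds on symmetric instances with three features and margins at least $2^{c\sqrt{\log n}}$.*

The proof, in Appendix B, exploits that a window of $2\Delta+1$ integers slightly favors one parity. A chain of quotas turns such biases into a periodic preference whose period far exceeds $\Delta$. The chain weakens the preference by a factor of $2^{O(\log^2\Delta)}$, which polynomially many copies can make up for as long as $\Delta\le2^{c\sqrt{\log n}}$.

## 7 Conclusion

A margin roughly linear in the number of quotas makes maximum-entropy sortition tractable and representative on every pool. In general, polynomially smaller margins guarantee neither.

Our results do not replace the algorithms of [1] in practice. The constants are large, and the theorems do not cover exact quotas or targets that meet a quota with equality. The error of our sampler is also governed by $\tau$, so running it longer does not drive the error to zero. We leave open whether arbitrary precision is possible at the same margins, and whether margins $2^{O(\sqrt{\log n})}$ suffice when the number of features is bounded.

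# Appendix

## A Deferred Details for A Midpoint Inequality for Panels

**Proof of Lemma 3.1.** Let $\gamma$ be the standard normal density on $\mathbb R^d$. Writing the Gaussian as a Fourier integral gives
$$\Theta(y,a)=\int e^{-\mathrm i\langle\theta,y\rangle}\prod_l\cosh\big(a_l+\mathrm i\langle\theta,b_l\rangle\big)\,\gamma(\theta)\,d\theta.$$
Let $J_a(\theta)$ be the absolute value of the integrand, and let $K=\{\theta:|\langle\theta,b_l\rangle|\le3/4\text{ for all }l\}$. We claim that
$$\int_{K^c}J_a\le\mathrm{negl}\cdot\int_KJ_a.\tag{10}$$

Given $\theta$, repeat the following move until the current point lies in $K$. Take the first violated index $l$, and subtract $\pm\frac34b_l/\|b_l\|^2$, with the sign of the violation. Each move decreases the squared norm by at least $(3/4)^2/\|b_l\|^2\ge\kappa/1250$.

Partition $K^c$ into cells according to the sequence of indices and signs. There are at most $(2n)^T$ cells with $T$ moves. Each such cell $E$ is convex, because it is defined by linear inequalities. It lies in a translate of $K$, and all its points have squared norm at least $T\kappa/1250$.

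Take $\theta,\theta'\in E$. Then $\bar\theta\in E$ and $\xi=(\theta-\theta')/2\in K$. We have $\gamma(\theta)\gamma(\theta')=\gamma(\xi)^2e^{-\|\bar\theta\|^2}$. Moreover, for real $a_l,t,t'$ with $|t-t'|\le3/2$,
$$\begin{aligned}|\cosh(a_l+\mathrm it)\cosh(a_l+\mathrm it')|&=\tfrac12\big|\cosh(2a_l+\mathrm i(t+t'))+\cos(t-t')\big|\\&\le\tfrac12\big(\cosh2a_l+\cos(t-t')\big)=\big|\cosh\big(a_l+\mathrm i\tfrac{t-t'}2\big)\big|^2.\end{aligned}$$
Hence $J_a(\theta)J_a(\theta')\le e^{-T\kappa/1250}J_a(\xi)^2$. Applying PL to $J_a\mathbf 1_E$ and its reflection gives $\int_EJ_a\le e^{-T\kappa/2500}\int_KJ_a$. Summing over all cells with $T\ge1$ proves (10).

For $|t|\le3/4$, we have $\cos^2t\ge1/2$, and so
$$|\cosh(a_l+\mathrm it)|^2=\cos^2t+\sinh^2a_l\le\cos^2t\,\cosh2a_l\le e^{2a_l^2}\cos^2t.$$
With (10), this gives $\Theta(y,a)\le(1+\mathrm{negl})\,e^{\|a\|^2}\int_KJ_0$. The integrand of $\Theta(0,0)$ is positive on $K$, so (10) also gives $\Theta(0,0)\ge(1-\mathrm{negl})\int_KJ_0$. ∎

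## B Deferred Details for Limits of Slack

**Proof of Theorem 6.3.** We reduce from 2-coloring of 3-uniform hypergraphs, which is NP-hard [27]. Let $g$ be the number of vertices plus edges, and assume that it is large. Set
$$\ell=\big\lceil\sqrt{\log_2g}\,\big\rceil,\qquad\Delta=2^{\ell-1},\qquad N=2^\ell+1,\qquad s=\lceil4\log_2g\rceil,\qquad M=2^s.$$
All variables below are imbalances of blocks. A *narrow* constraint requires a sum of integer variables to lie in $[-\Delta,\Delta]$, which allows $N$ values. A *wide* constraint requires the sum of an integer and a half-integer variable to have absolute value at most $M/4-1/2$, which allows $M/2$ values.

**A periodic gadget.** The gadget attaches to an integer variable $y$. It begins with a path $y=u_0,u_1,\dots,u_T=y_s$, whose consecutive variables are joined by wide constraints. Here $T$ is even, and the variables of odd index are half-integers.

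For $i=s,\dots,1$, the gadget then has fresh integer variables $a_i,b_i,y_{i-1}$ and narrow constraints on the three sums
$$\alpha_i=a_i+y_{i-1},\qquad\beta_i=b_i+y_{i-1},\qquad\rho_i=a_i+b_i+y_i.$$
These definitions give $y_i=2y_{i-1}+\rho_i-\alpha_i-\beta_i$. Writing $\omega_l=u_{l-1}+u_l$, we obtain
$$y=My_0+\Xi,\qquad\Xi=\sum_{i=1}^s2^{s-i}(\rho_i-\alpha_i-\beta_i)+\sum_{l=1}^T(-1)^{l-1}\omega_l.$$
For fixed $y$, the feasible completions correspond bijectively to the choices of the constrained sums with $\Xi\equiv y\pmod M$. Their number is proportional to $W(y)=M\cdot\mathbb P[\Xi\equiv y]$, where the sums are drawn independently and uniformly.

Let $D_J(\theta)=\sin(\pi J\theta)/(J\sin\pi\theta)$. Fourier inversion gives
$$W(y)=\sum_{-M/2<r\le M/2}\widehat W(r)\cos\frac{2\pi ry}M,\qquad\widehat W(r)=D_{M/2}(r/M)^T\prod_{i=1}^sD_N(r2^{-i})^3.$$
For $|r|\ge2$, the factor $D_{M/2}(r/M)$ vanishes if $r$ is even and has absolute value at most $1/|r|$ if $r$ is odd. So $|\widehat W(r)|\le3^{-T}$.

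For $r=1$, that factor lies in $[1/2,3/4]$. Moreover, $D_N(2^{-i})$ equals $1/N$ for $i<\ell$, equals $-1/N$ for $i=\ell$, and is at least $1/3$ for $i>\ell$. Therefore $\widehat W(\pm1)=-\epsilon$, where
$$2^{-T}N^{-3\ell}27^{-s}\le\epsilon\le(3/4)^T.$$
By the choice of $\ell$, the quantity $N^{3\ell}27^s$ is polynomial in $g$. So some even $T=O(\log g)$ gives $M3^{-T}\le\epsilon/g^2$ and $g^{-O(1)}\le\epsilon\le g^{-2}$. We conclude that
$$\log W(y)=-2\epsilon\cos(2\pi y/M)+O(\epsilon/g^2).\tag{11}$$

**The instance.** Choose a polynomially bounded integer $K\ge g^2/\epsilon$ and an even $d=O(\log g)$ with $2^{d-1}\ge K+g$. For each vertex $v$, create a complete binary tree of integer variables of depth $d$, with a narrow constraint on each tree edge. Its root $z_v$ must satisfy $|z_v|\le M/2$. Every leaf is then within $d\Delta\le M/g^2$ of $z_v$, and the number of assignments to the tree does not depend on $z_v$.

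Attach gadgets to $K$ leaves of each tree. For each hyperedge, take one unused leaf from each of its three trees, and require their sum to have absolute value at most $\lfloor0.55M\rfloor$.

**Three features suffice.** We label the constraints with 1, 2, and 3 so that constraints that share a variable get different labels. Label the root constraints and tree edges greedily from the top. At least half the leaves of each tree hang from an edge whose label is not 3, and we use only these leaves. Give the hyperedge constraints label 3. Label each gadget's path $3,1,\dots,3,1$, and label $\alpha_i,\beta_i,\rho_i$ with $1,2,3$.

Constraints with equal labels involve disjoint groups, so each label forms one feature. All variables are $O(TM)$ in absolute value. Hence $n=g^{O(1)}$, and all margins are at least $\Delta\ge2^{c\sqrt{\log n}}$.

**Correctness.** By (11), the total weight of a vector of root values $z$ is, up to a common factor, at most
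$$\exp\Big(-2\epsilon K\sum_v\cos\frac{2\pi z_v}M+O(\epsilon K/g)\Big).$$
The matching lower bound holds whenever $z$ guarantees all hyperedge constraints.

Suppose that the hypergraph is 2-colorable. Setting $z_v=\pm M/2$ according to a proper coloring guarantees these constraints and makes every cosine equal to $-1$. Any $z$ with some $|z_v|\le M/4$ has weight smaller by a factor of at least $e^{\epsilon K}\ge e^{g^2}$. There are at most $(M+1)^g=e^{O(g\log g)}$ vectors $z$. So a uniform panel has $|z_v|>M/4$ for all $v$ with probability $1-o(1)$.

In that case, the signs of the $z_v$ form a proper coloring: the leaves of a monochromatic edge would have a sum of absolute value at least $0.75M-3d\Delta>0.55M$. A sampler within total variation distance $1/2$ would therefore find a proper coloring with probability at least $1/2-o(1)$, which implies $\mathsf{NP}=\mathsf{RP}$. ∎
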